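# A Short Moment Proof of the Restricted Isometry Property on the Image of Bilinear Maps

Claude

*Autonomous unpublished manuscript*

*Abstract*—When both a signal and a dispersive channel are sparse, the possible outputs form the image $T(X,Y)$ of a bilinear map on low-dimensional sets. Walk and Jung proved that a Gaussian matrix embeds this image stably at a cost additive in the dimensions $S$ and $F$ of the convex cones $X$ and $Y$, provided $T$ has a restricted norm multiplicativity property. We give a short proof of their theorem, with its constants, which uses no nets. The passage from one vector to the whole image consists of one Cauchy–Schwarz inequality and one geometric series. The argument applies to every bilinear map and replaces the covering numbers in the failure probability by $4^{S+F}$. In particular, it proves the conjecture of Walk and Jung on sparse circular convolutions.

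## I. INTRODUCTION

Suppose a signal $\mathbf s$ passes through a channel in an unknown state $\mathbf h$, and the receiver observes

$$\mathbf r=T(\mathbf s,\mathbf h)+\mathbf n\in\mathbb R^N, \tag{1}$$

where $T$ is bilinear and $\mathbf n$ is noise. If $\mathbf s$ and $\mathbf h$ range over sets $X$ and $Y$ of dimensions $S$ and $F$, the noiseless outputs depend on $S+F$ parameters but may span $SF$ dimensions. One would like the number of measurements needed for a *restricted isometry property* (RIP) on $T(X,Y)$ to be governed by the sum.

Motivated by work of Hegde and Baraniuk [2], Walk and Jung [1, Theorem 1] proved such a result when output norms can be compared with products of input norms. They adapt the method of [3]: they build nets in shells of $X$ and $Y$, transport them by $T$, estimate the norms of the transported points, and solve a self-bounding inequality for the distortion. Their later treatment [4] streamlines these steps and uses the covering estimate of [5]. It still needs nets and a two-sided norm comparison.

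Zhang and Kileel avoid this comparison by treating general polynomial images, first through the Petrovskii–Oleinik–Milnor–Thom bound [6] and then through norming sets [7]. The second route rests on Bézout's theorem and a theorem of Altschuler and Parrilo [8]. For distortion $\delta$ it gives $\mathcal O(\delta^{-2}(S+F)\log(S+F))$ measurements with unspecified constants, so its statement does not contain that of [1]. Normalized polynomial images have also been treated by sign patterns and chaining [9, Lemma A.1].

The proof below selects no finite subset of the image and needs no algebraic geometry. The $k$-th powers of the measurement errors lie in a small linear space of random variables, and the dimension of this space bounds the cost of taking a supremum. This device is due to earlier authors. Our Step 1 is the argument given for linear forms by Latała and Nayar [10, Proposition 6], who trace it to a proof of the Welch bound. Related estimates of maxima by moments appear in [11] and [12]. Our Step 3 is the usual chi-square computation for the Johnson–Lindenstrauss lemma [13]. What we add is to count monomials in the *inputs* of $T$ and to sum over all moments, which reproduces the exponent of [1] exactly. None of the cited results is assumed.

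Section II states and proves the theorem. Section III applies it to sparse convolutions, differences of outputs and other random matrices, and Section IV concludes.

## II. MAIN RESULT

We first recall the hypothesis of [1]. It is needed here only to state the constants of that paper. Throughout, $T\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^N$ is bilinear and $\|\cdot\|$ is the Euclidean norm.

*Definition 1 (Restricted norm multiplicativity [1]):* Let $X,Y\subset\mathbb R^n$. For $O\subset X\times Y$, let $O^*$ consist of the pairs in $O$ with both entries nonzero. Put

$$\alpha:=\sup_{\substack{O\subset X\times Y\\ T(O)=T(X,Y)}}\ \inf_{(\mathbf x,\mathbf y)\in O^*}\frac{\|T(\mathbf x,\mathbf y)\|}{\|\mathbf x\|\|\mathbf y\|},\qquad \beta:=\sup_{(\mathbf x,\mathbf y)\in(X\times Y)^*}\frac{\|T(\mathbf x,\mathbf y)\|}{\|\mathbf x\|\|\mathbf y\|}.$$

The map $T$ has the *restricted norm multiplicativity property* (RNMP) if $\alpha>0$.

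*Remark 1:* Equation (3) of [1] prints an infimum for $\beta$. This is a misprint, since $\beta$ is both named and used there as an upper bound. Clearly $\alpha\le\beta<\infty$ whenever $T(X,Y)$ contains a nonzero vector.

### A. Notation

The dimension of a set is that of its linear span. For a convex cone $X$ we write $X^\epsilon:=\{\mathbf x\in X:\|\mathbf x\|\le\epsilon\}=\epsilon X^1$. The covering number $N(X^1,X^\epsilon)$ is the least number of translates of $X^\epsilon$ that cover $X^1$. For a multi-index $a\in\mathbb N_0^S$ we write $|a|:=\sum_i a_i$ and $x^a:=\prod_i x_i^{a_i}$.

### B. Main Theorem

Part (ii) below is the theorem of Walk and Jung. It follows from the stronger part (i).

*Theorem 1:* Let $X,Y\subset\mathbb R^n$ have dimensions $S,F\ge1$, and let $\Phi\in\mathbb R^{M\times N}$ have independent $\mathcal N(0,1/M)$ entries. Let $\delta\in(0,1)$ and $c_0(\delta/2):=(3\delta^2-\delta^3)/48$.

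(i) With probability at least $1-2\cdot4^{S+F}e^{-c_0(\delta/2)M}$,

$$(1-\delta)\|\mathbf z\|^2\le\|\Phi\mathbf z\|^2\le(1+\delta)\|\mathbf z\|^2\quad\text{for all }\mathbf z\in T(X,Y). \tag{2}$$

(ii) If $X,Y$ are convex cones and $T$ has the RNMP with bounds $\alpha,\beta$, then

$$(1-\delta)\|\mathbf z\|\le\|\Phi\mathbf z\|\le(1+\delta)\|\mathbf z\|\quad\text{for all }\mathbf z\in T(X,Y) \tag{3}$$

with probability at least

$$1-2N(X^1,X^{\delta/d})\,N(Y^1,Y^{\delta/d})\,e^{-c_0(\delta/2)M},\qquad d:=\begin{cases}7\frac\beta\alpha(2+\sqrt\alpha),&\alpha\ne\beta,\\ 12,&\alpha=\beta.\end{cases} \tag{4}$$

*Remark 2:* The further assumptions of [1], namely $n=N$, $S,F,M\ge2$, $SF\le N$ and $M\le N$, are not needed.

*Proof:* We may assume $T(X,Y)\ne\{\mathbf 0\}$. Let $U$ be the set of unit vectors in $T(\operatorname{span}X,\operatorname{span}Y)$, and put

$$Q(\mathbf z):=\|\Phi\mathbf z\|^2-\|\mathbf z\|^2,\qquad \Delta:=\sup_{\mathbf z\in U}|Q(\mathbf z)|.$$

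As a supremum of continuous functions of $\Phi$, the quantity $\Delta$ is measurable. By homogeneity, (2) holds whenever $\Delta\le\delta$.

*Step 1: Cauchy–Schwarz.* Fix an integer $k\ge0$, and choose linear coordinates $x\in\mathbb R^S$ and $y\in\mathbb R^F$ on the two spans. Since $Q(T(\mathbf x,\mathbf y))$ is a quadratic form in each of $x$ and $y$,

$$Q(T(\mathbf x,\mathbf y))^k=\sum_{|a|=|b|=2k}x^ay^b\,P_{a,b}(\Phi),$$

where the $P_{a,b}$ are polynomials in the entries of $\Phi$. Let $D_k$ be the number of pairs $(a,b)\in\mathbb N_0^S\times\mathbb N_0^F$ in this sum.

Because $\Phi$ has a positive density, $\mathbb E[f(\Phi)g(\Phi)]$ is an inner product on polynomials. Take an orthonormal basis $f_1,\dots,f_r$ of the span of the $P_{a,b}$, so that $r\le D_k$. For each $\mathbf z\in U$ we have a polynomial identity $Q(\mathbf z)^k=\sum_i\gamma_i(\mathbf z)f_i(\Phi)$, with $\sum_i\gamma_i(\mathbf z)^2=\mathbb E\,Q(\mathbf z)^{2k}$. Hence, for every $\Phi$ and every $\mathbf z\in U$,

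$$Q(\mathbf z)^{2k}\le\mathbb E\big[Q(\mathbf z)^{2k}\big]\sum_{i=1}^r f_i(\Phi)^2 .$$

The last sum does not depend on $\mathbf z$ and has mean $r$. Therefore

$$\mathbb E\,\Delta^{2k}\le D_k\sup_{\mathbf z\in U}\mathbb E\,Q(\mathbf z)^{2k}. \tag{5}$$

*Step 2: Geometric series.* For $\lambda>0$ let $K:=\sup_{\mathbf z\in U}\mathbb E\cosh(\lambda Q(\mathbf z))$. The series of $\cosh$ has nonnegative terms, so $\lambda^{2k}\,\mathbb E\,Q(\mathbf z)^{2k}/(2k)!\le K$ for all $k$ and all $\mathbf z\in U$. Each pair counted by $D_k$ has $|a|+|b|=4k$. Thus (5) gives

$$\mathbb E\cosh\frac{\lambda\Delta}2\le K\sum_{k\ge0}\frac{D_k}{4^k}\le K\sum_{a\in\mathbb N_0^S,\ b\in\mathbb N_0^F}2^{-(|a|+|b|)/2}=K(2+\sqrt2)^{S+F}.$$

By Markov's inequality and $\cosh t\ge e^t/2$,

$$\mathbb P(\Delta>\delta)\le2\cdot4^{S+F}Ke^{-\lambda\delta/2}. \tag{6}$$

*Step 3: A single vector.* Put $\eta:=\delta/2$, $s:=\eta/(1+\eta)$ and $\lambda:=sM/2$. For a unit vector $\mathbf z$, the variable $M\|\Phi\mathbf z\|^2$ is chi-square with $M$ degrees of freedom, so

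$$\mathbb E\,e^{\pm\lambda Q(\mathbf z)}=\Big(\frac{e^{\mp s}}{1\mp s}\Big)^{M/2}=\exp\Big(\frac M2\sum_{j\ge2}\frac{(\pm s)^j}{j}\Big).$$

The upper sign gives the larger value, which therefore bounds $K$. Using $\ln(1+\eta)\le\eta-\eta^2/2+\eta^3/3$, we obtain

$$Ke^{-\lambda\eta}\le\big((1+\eta)e^{-\eta}\big)^{M/2}\le e^{-(\eta^2/4-\eta^3/6)M}=e^{-c_0(\delta/2)M}.$$

Together with (6), this proves (i).

For (ii), note that (2) implies (3), and that $d\ge12$ because $\alpha\le\beta$. The convex set $X^1$ contains $\mathbf 0$ and spans $\operatorname{span}X$, so it has positive, finite $S$-dimensional volume. A translate of $X^\epsilon$ covers at most the fraction $\epsilon^S$ of this volume. Hence $N(X^1,X^{\delta/d})\ge(d/\delta)^S\ge4^S$, and likewise $N(Y^1,Y^{\delta/d})\ge4^F$. The probability in (i) is therefore at least (4). ∎

## III. APPLICATIONS

Let $n=N$, and let $\Sigma_S$ denote the vectors in $\mathbb R^N$ with at most $S$ nonzero entries.

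*a) Sparse Circular Convolutions:* For $T=\circledast$, the failure probabilities in [1] carry the factor $(378\sqrt{\min\{S,F\}}/\delta)^{S+F}$ for positive cones and $(36/\delta)^{S+F}$ for properly separated supports. Section IV of [1] conjectures that (2) holds for arbitrary coordinate subspaces, with failure probability at most $2(d/\delta)^{S+F}e^{-c_0(\delta/2)M}$ for some constant $d$. Theorem 1(i) proves this with $d=4$, even without the factor $\delta^{-(S+F)}$.

To treat all supports at once, take a union bound and use $\binom NS\le(eN/S)^S$ and $c_0(\delta/2)\ge\delta^2/24$. For any fixed bilinear $T$ and $p\in(0,1)$, inequality (2) then holds on $T(\Sigma_S,\Sigma_F)$ with probability at least $1-p$, provided

$$M\ge\frac{24}{\delta^2}\Big(S\ln\frac{4eN}S+F\ln\frac{4eN}F+\ln\frac2p\Big). \tag{7}$$

*b) Differences of Outputs:* To distinguish outputs when both the signal and the channel vary, as in [2], one needs the RIP on their differences. The map

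$$\widetilde T\big((\mathbf s,\mathbf s'),(\mathbf h,\mathbf h')\big):=T(\mathbf s,\mathbf h)-T(\mathbf s',\mathbf h')$$

is again bilinear. Once the four supports are fixed, its inputs have dimensions $2S$ and $2F$. There are $\binom NS^2\binom NF^2$ choices of supports. Hence twice the number of measurements in (7) suffices for (2) to hold on $T(\Sigma_S,\Sigma_F)-T(\Sigma_S,\Sigma_F)$ with probability at least $1-p$.

*c) Other Random Matrices:* Steps 1 and 2 hold for any random matrix whose entries have finite moments of all orders. One only has to regard polynomials as functions on the support of its law, where $\mathbb E[fg]$ is again an inner product. Suppose, for example, that a Bernstein-type estimate $\mathbb E\cosh(\lambda Q(\mathbf z))\le e^{C\lambda^2/M}$ holds for all unit vectors $\mathbf z$ and $0<\lambda\le M/C$. Then (6) with $\lambda=\delta M/(4C)$ shows that (2) fails with probability at most $2\cdot4^{S+F}e^{-\delta^2M/(16C)}$.

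## IV. CONCLUSIONS

The additive cost $S+F$ comes from counting monomials in $S+F$ variables, and the conditioning of $T$ plays no part in it. Walk and Jung asked whether the RNMP is necessary for additive scaling. It is not, since Theorem 1(i) covers all bilinear maps and some of these lack the RNMP. For instance, let $X=Y=\mathbb R^2$ and $T(\mathbf x,\mathbf y)=(x_1y_1,x_1y_2,x_2y_1)$. For $t>0$ the vector $(t,1,1)$ is an output, and each of its representations has $x_2y_2=1/t$. Letting $t\to0$ gives $\alpha=0$.
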